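# A direct proof of the bias bound for the discrepancy method with unimodal kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The main theorem of Markovich [1] bounds the bias of a variable bandwidth kernel estimator, smoothed by the discrepancy method, by $\psi(x)n^{-4/9}$ outside an event of probability $2\exp(-2n^{1/9})$. Its printed kernel assumptions contradict each other. We give a direct proof, with the same constant and probability, for continuous symmetric unimodal probability kernels with a finite fourth moment. It applies for large $n$ when the density is positive and $C^4$ near $x$ and $\psi(x)>0$. It covers every solution of the discrepancy equation if $\mathbb P\{|X|>t\}=o(t^{-3/5})$, and every solution below a fixed constant for arbitrary tails. For $\psi(x)<0$ the bound fails in general. The proof uses neither a stochastic expansion of the estimator nor derivatives of the kernel.**

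*Index Terms*— **Variable bandwidth, discrepancy method, bias, heavy-tailed distribution.**

## I. Introduction

Heavy-tailed samples, such as Web file sizes, are crowded in one region and sparse in another, so a single bandwidth suits them poorly. Let $X_1,\dots,X_n$ be independent copies of $X$, with density $f$, distribution function $F$ and empirical distribution function $F_n$. The square root law of Abramson [2] starts from the pilot estimator

$$\hat f(t)=\frac1{nh_1}\sum_{j=1}^nK\Big(\frac{t-X_j}{h_1}\Big),\qquad h_1=c_*n^{-1/5},\tag{1}$$

and leads to

$$\tilde f(t|h)=\frac1n\sum_{i=1}^nk(a_i/h,\,t-X_i),\qquad a_i=\hat f(X_i)^{1/2},\quad k(s,v)=sK(sv).\tag{2}$$

Let $\tilde F_h$ be the distribution function of (2). For a fixed $\delta>0$, the discrepancy method selects a solution $h_*$ of

$$D(h):=\|\tilde F_h-F_n\|_\infty=\delta n^{-1/2}.\tag{3}$$

Fix $x$ and put $b_n(h)=\mathbb E\tilde f(x|h)-f(x)$. Theorem 3 of [1] (see [3] for related work) asserts that

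$$\mathbb P\{b_n(h_*)>\psi(x)n^{-4/9}\}<2\exp(-2n^{1/9}),\qquad \psi(x)=\frac{2(1+\delta)}{\eta_1}\Big(\frac1f\Big)^{(4)}(x),\tag{4}$$

where $\eta_1>0$ is a lower bound for $|f'''|$ near $0$. As in the proof in [1], the expectation is taken before $h_*$ is substituted, and $n$ is large.

The statement needs a repair. Its kernel must be both positive and of order four, and the latter requires $\int u^2K(u)\,du=0$. Taken literally, the theorem is therefore vacuously true. A signed kernel can make the pilot negative and (2) undefined. We keep non-negativity and discard the vanishing second moment, in agreement with the two kernels named in [1], the normal and Epanechnikov kernels.

The argument in [1] bounds $h_*$ and then quotes two results of Hall and Marron [4]: a stochastic expansion of (2), and an $h^4$ formula for its bias. These results contain the difficulty. Moreover, Terrell and Scott [5] showed that distant observations can destroy the $h^4$ formula, even for normal data with the true density as pilot. Hall, Hu and Marron [6] and Giné and Sang [7] restore it by deleting distant observations from the estimator and linearizing in the pilot. The analysis in [7] uses smooth kernels and U-process inequalities.

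Here the estimator is left unchanged, and the quoted expansions are replaced by two observations. First, integrating $\tilde F_h-F_n$ against a non-negative test function gives one inequality that bounds both $h_*$ and the contribution of distant observations. Second, the relative error of the pilot has almost the same law at all points near $x$, so in expectation it merely rescales $h$. Beyond textbook facts, only two classical tail inequalities are quoted.

We obtain (4) when $\psi(x)>0$, and show that it fails in general when $\psi(x)<0$. The result has the following limits. We assume that $K$ is unimodal, which [1] does not. We exclude large solutions of (3) only under a mild tail condition. When $\psi(x)=0$, (4) is a claim about the sign of the bias, which we do not decide.

Section II derives the basic inequality, Section III states the results, and Section IV gives examples. The theorems are proved in the appendices.

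## II. Test function approach

The following two assumptions hold throughout.

**(K)** $K$ is a continuous even probability density, non-increasing on $[0,\infty)$, with a finite fourth moment.

**(F)** $f$ is positive and $C^4$ in a neighborhood of $x$.

Let $U$ have density $K$, and put $\mu_j=\mathbb EU^j$. The positive constants $c,C$, and those in $O(\cdot)$, are non-random and independent of $n$ and $h$. We always take $n$ large, with a threshold independent of $h$.

The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that $\mathbb P\{\|F_n-F\|_\infty>t\}\le2e^{-2nt^2}$. Following [1], we use it at the scale $n^{-4/9}$. The event

$$\Omega=\{\|F_n-F\|_\infty\le2n^{-4/9}\text{ and the }X_i\text{ are distinct}\}$$

fails with probability at most $2\exp(-8n^{1/9})$.

We also use Bernstein's inequality in martingale form [11]. If martingale differences $d_1,\dots,d_n$ satisfy $|d_j|\le B$ and have conditional variances at most $v$, then

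$$\mathbb P\Big\{\Big|\sum_jd_j\Big|\ge nt\Big\}\le2\exp\Big(-\frac{nt^2}{2v+2Bt/3}\Big).\tag{5}$$

By (K), $|u|^5K(u)\le C$, so $k(s,v)\le Cs^{-4}|v|^{-5}$. Together with Taylor's formula, this gives $\mathbb E\hat f=f+O(h_1^2)$ locally uniformly where $f$ is $C^2$, and

$$\mathbb E\hat f=f+\tfrac12\mu_2h_1^2f''+O(h_1^4)\tag{6}$$

locally uniformly where $f$ is $C^4$. On $\Omega$, integration by parts gives

$$\|\hat f-\mathbb E\hat f\|_\infty\le\frac{2K(0)}{h_1}\|F_n-F\|_\infty\le C\tau,\qquad \tau:=n^{-11/45}.$$

Note that $n^{-1/2}\le\tau^2$ and $\tau^2\log^2n=o(n^{-4/9})$.

Let $I$ be a compact interval near which $f$ is positive and $C^2$. Let $\varphi\ge0$ be smooth and vanish outside $I$. Define

$$g(s,y)=\mathbb E\varphi(y+U/s),\qquad R_\varphi(h)=\frac1n\sum_{X_i\notin I}g(a_i/h,X_i)\ge0,\qquad \kappa_\varphi=\frac{\mu_4}{24}\int_I\frac{\varphi^{(4)}}f.$$

Integration by parts gives

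$$\frac1n\sum_{i=1}^n\big[g(a_i/h,X_i)-\varphi(X_i)\big]=\int\varphi\,d(\tilde F_h-F_n)\le\|\varphi'\|_1D(h).$$

The terms with $X_i\notin I$ contribute $R_\varphi(h)$. On $\Omega$, for $X_i\in I$ we have $a_i^2=f(X_i)+O(\tau)$. For $h\le1$, Taylor's formula shows that the corresponding bracket equals

$$\frac{\mu_2h^2}2\frac{\varphi''}{f}(X_i)+\frac{\mu_4h^4}{24}\frac{\varphi^{(4)}}{f^2}(X_i)+O(\tau h^2),$$

up to an error of at most $\rho(h)h^4$. Here $\rho(h)=C\,\mathbb E[U^4\min(1,h|U|)]$ is bounded and tends to $0$ with $h$.

The two functions of $X_i$ in this display, extended by zero outside $I$, have bounded variation. Replacing their sample means by their expectations therefore costs $O(n^{-4/9})$. The $h^2$ term then disappears, because $\int\varphi''=0$. We obtain the basic inequality

$$R_\varphi(h)+\big(\kappa_\varphi-\rho(h)\big)h^4\le C\big(D(h)+\tau h^2\big)\qquad\text{on }\Omega,\quad0<h\le1.\tag{7}$$

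We also need a crude lower bound for the pilot. Fix $\theta>0$ with $K(\theta)>0$, and cut the line into *cells* of length $\theta h_1$. If $X_i$ lies in a cell $J$ containing $n_J$ observations, then

$$a_i^2\ge\frac{K(\theta)\,n_J}{nh_1}.\tag{8}$$

## III. Discrepancy method

Consider two further conditions.

**(A)** On some open interval, $f$ is positive and $C^2$, and $(1/f)''$ is not concave.

**(T)** $\mathbb P\{|X|>t\}=o(t^{-3/5})$ as $t\to\infty$.

Condition (A) is automatic when $\psi(x)>0$. Condition (T) holds, for example, whenever $\mathbb E|X|^{3/5}<\infty$.

**Theorem 1:** Assume (K), (F) and (A). There are constants $h_0,C_0>0$ such that the following holds on $\Omega$ for large $n$. Equation (3) has a solution in $(0,h_0]$, and every such solution satisfies $h_*^2\le C_0\tau$. Under (T) there are no other solutions.

To describe the bias, choose $r>0$ so small that $f$ is positive and $C^4$ near $[x-2r,x+2r]$, and that $y\mapsto(y-x)f(y)^{1/2}$ has a positive derivative on $I=[x-r,x+r]$. Let $\varphi$ be a smooth probability density that is symmetric about $x$ and vanishes outside $I$. Put

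$$R=R_\varphi,\qquad N(h)=\mathbb E\big[k(a_1/h,x-X_1)\mathbf 1\{X_1\in I\}\big].$$

If $y\notin I$, half of the mass of $\varphi$ lies between $x$ and $y$. For $t$ between these points, $k(s,t-y)\ge k(s,x-y)$. Hence $k(s,x-y)\le2g(s,y)$, and

$$N(h)-f(x)\le b_n(h)\le N(h)-f(x)+2\,\mathbb ER(h).\tag{9}$$

**Theorem 2:** Assume (K) and (F), and fix $\varepsilon,C_0>0$. For large $n$:

(a) $|N(h)-f(x)|\le C(h^4+n^{-9/20})$ for all $h>0$;

(b) with probability at least $1-\exp(-3n^{1/9})$, we have $\mathbb ER(h)\le R(h)+\varepsilon n^{-4/9}$ simultaneously for all $h$ with $h^2\le C_0\tau$.

**Theorem 3:** Assume (K), (F) and (A). For every $\varepsilon>0$ and all large $n$,

$$\mathbb P\big\{|b_n(h_*)|>\varepsilon n^{-4/9}\text{ for some solution }h_*\le h_0\text{ of (3)}\big\}<2\exp(-2n^{1/9}).$$

Under (T), the restriction $h_*\le h_0$ can be omitted.

**Corollary 1:** Assume (K) and (F). Let $h_*$ be any solution of (3) if (T) holds, and the smallest solution otherwise. Define $\psi$ by (4), with any $\eta_1>0$.

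(a) If $\psi(x)>0$, then (4) holds for large $n$, even with $|b_n(h_*)|$ in place of $b_n(h_*)$.

(b) If $\psi(x)<0$ and $f\in C^2(\mathbb R)$, then the probability in (4) tends to $1$. However, (4) holds for large $n$ with $|b_n(h_*)|$ and $|\psi(x)|$ in place of $b_n(h_*)$ and $\psi(x)$.

*Remark 1:* Case (b) occurs under the assumptions that [1] places on $f$. Take a smooth compactly supported density proportional to $1/(2+\sin y)$ on $[-\pi,\pi]$, and $x=-\pi/2$. Then $f'''(0)\ne0$ and $(1/f)^{(4)}(x)<0$.

*Remark 2:* The corollary in [1] on the mean squared error supposes that a solution of (3) has order $n^{-1/9}$. Under (A) and (T), Theorem 1 shows that on $\Omega$ all solutions are $O(n^{-11/90})=o(n^{-1/9})$, so this premise fails. We make no claim about the mean squared error. For constant bandwidths, undersmoothing by thresholds of order $n^{-1/2}$ is known; see Mildenberger [8] and Hjort and Walker [9].

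## IV. Application to heavy-tailed models

The normal and Epanechnikov kernels satisfy (K). For the Pareto density $f(y)=(1+\gamma y)^{-1-1/\gamma}$, $y>0$, the sign of $\psi$ is that of $(1-\gamma)(1-2\gamma)$. Thus Corollary 1(a) applies at every $x>0$ if $0<\gamma<1/2$ or $\gamma>1$. Condition (T) holds for $\gamma<5/3$.

In [1] the Web data are first mapped into $[0,1]$. After any fixed transformation of this kind, (T) is automatic. For Pareto data with known $\gamma$, the transformation used there produces the density $2(1-y)$. Then $(1/f)^{(4)}(y)=12(1-y)^{-5}>0$, so (4) holds for large $n$ at each $x\in(0,1)$, for every solution of (3). The effect of estimating $\gamma$ is not considered here.

## Appendix I. Proof of Theorem 1

*Proof:* A continuous function $w$ on an open interval is concave if and only if $\int\varphi''w\le0$ for all smooth $\varphi\ge0$ compactly supported there. Hence (A), after two integrations by parts, provides a test function $\varphi\ge0$ with $\kappa_\varphi>0$. Choose $h_0\le1$ such that $\rho\le\kappa_\varphi/2$ on $(0,h_0]$. Dropping $R_\varphi$ from (7) gives

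$$h^4\le C\big(D(h)+\tau h^2\big),\qquad h\le h_0.$$

A solution $h_*\le h_0$ has $D(h_*)\le\delta\tau^2$, and therefore $h_*^2\le C_0\tau$. The same inequality gives $D(h_0)\ge c$. Since $D$ is continuous and $D(0+)=1/(2n)$, a smallest solution exists and lies in $(0,h_0]$.

Now assume (T), and suppose that $h>h_0$ solves (3). Writing $\mathbb E_U$ for expectation over $U$ alone, the symmetry of $U$ gives

$$\Psi(t):=\int|t-y|\,d(\tilde F_h-F_n)(y)=\frac1n\sum_i\mathbb E_U\big(h|U|/a_i-|t-X_i|\big)_+.$$

This function is non-negative. It is $2\delta n^{-1/2}$-Lipschitz, since $\Psi'=2(\tilde F_h-F_n)$ almost everywhere. Its graph thus lies above a triangle of height $\Psi(x)$, and

$$\frac{\sqrt n}{2\delta}\Psi(x)^2\le\int\Psi=\mu_2h^2S,\qquad S:=\frac1n\sum_ia_i^{-2}.$$

On $\Omega$, a small fixed neighborhood of $x$ contains at least $cn$ observations, all with $a_i\le C$. If it is small enough, each of them has $\mathbb E_U(|U|/a_i-|x-X_i|/h_0)_+\ge c$. Hence $\Psi(x)\ge ch$, and $S\ge c\sqrt n$.

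On the other hand, by (8) each occupied cell contributes at most $h_1/K(\theta)$ to $S$. Counting the cells that meet $[-L,L]$ and the observations outside it, for $L\ge1$, gives

$$S\le CL+Cn^{4/5}\big(\mathbb P\{|X|>L\}+n^{-4/9}\big).$$

For $L=\beta\sqrt n$, condition (T) makes the right side $(C\beta+o(1))\sqrt n$. A small fixed $\beta$ gives a contradiction. ∎

## Appendix II. Proof of Theorem 2

The substitution in Step 1 is a known device for the estimator with an exact pilot; cf. [12], [13]. Step 2 uses Khinchine's representation of unimodal densities. The cell count in part (b) is in the spirit of Stone's lemma [14], and is followed by the usual martingale method of bounded differences.

*Proof of (a):* **Step 1: change of variable.** Given $X_1=y\in I$, we have $a_1=f(y)^{1/2}\xi_y$, where

$$\xi_y^2=\frac1{nh_1f(y)}\Big[K(0)+\sum_{j=2}^nK\Big(\frac{X_j-y}{h_1}\Big)\Big].$$

Put $A=f^{1/2}$, $v=y-x$ and $z=vA(y)$, and regard $y$ as a function of $z$. Then

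$$N(h)=\int G(z)\,\mathbb Ek(\xi_y/h,z)\,dz,\qquad G(z)=\frac{A(y)^3}{A(y)+vA'(y)},$$

with $G=0$ outside the image of $I$.

Each of $A^3$, $A$ and $vA'$ is a cubic polynomial in $v$ up to $O(v^4)$, and $v$ is a cubic polynomial in $z$ up to $O(z^4)$. So $G$ is a cubic polynomial in $z$ up to $O(z^4)$. Writing $A(y)=A(x)(1+\alpha v+\beta v^2)+O(|v|^3)$, we find

$$\frac{G(z)}{f(x)}=\frac{1+3\alpha v+3(\alpha^2+\beta)v^2}{1+2\alpha v+3\beta v^2}+O(|v|^3)=1+\alpha v+\alpha^2v^2+O(|v|^3)=1+\frac{\alpha z}{A(x)}+O(|z|^3).$$

There is no quadratic term. Since $G$ is bounded, $G(z)+G(-z)=2f(x)+O(z^4)$ for all real $z$. For the uniform kernel $k_0(s,z)=\frac s2\mathbf 1\{s|z|\le1\}$, it follows that

$$\int G(z)k_0(s,z)\,dz=f(x)+O(s^{-4}),\qquad s>0.\tag{10}$$

**Step 2: reductions.** Let $V>0$ have the law $-2v\,dK(v)$. Then $k(s,z)=\mathbb Ek_0(s/V,z)$ and $\mathbb EV^4=5\mu_4$. Thus $N(h)=\mathbb E\,m(hV)$, where

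$$m(h)=\int G(z)\,\mathbb Ek_0(\xi_y/h,z)\,dz.$$

It suffices to prove that $m(h)=f(x)+O(\omega)$ for all $h>0$, where $\omega=h^4+n^{-9/20}$.

Let $\zeta_y$ be the point of $[1/2,2]$ nearest to $\xi_y$. By (6), and by (5) with both bounds of order $1/h_1$, we have $\mathbb P\{\zeta_y\ne\xi_y\}\le1/n$. Both variables always lie in $[cn^{-2/5},Cn^{1/10}]$. For $\xi$ in this range,

$$k_0(\xi/h,z)\le Cn^{1/10}h^{-1}\mathbf 1\{|z|\le Cn^{2/5}h\}.$$

Replacing $\xi_y$ by $\zeta_y$ therefore changes $m(h)$ by $O(n^{-1/2})$. After this replacement the integrand is $O(1/h)$ and vanishes for $|z|>2h$. In particular $m$ is bounded, which settles the case $h>1$. From now on let $h\le1$ and $|z|\le2h$, so that $|y-x|\le Ch$.

**Step 3: coupling.** Only the law of each single $\xi_y$ matters, so we may couple it with $\xi_x$ as we please. Let $(Y,Y')$ be a maximal coupling of the densities $f(x+\cdot)$ and $f(y+\cdot)$. The laws of $Y$ and $Y'$, restricted to $\{Y\ne Y'\}$, then add up to $|f(x+u)-f(y+u)|\,du$. Put

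$$q=k(1/h_1,\cdot),\qquad W=\frac{q(Y')}{f(y)}-\frac{q(Y)}{f(x)}.$$

Independent copies of the pair give a coupling with

$$\xi_y^2-\xi_x^2=\frac1n\sum_{j=2}^nW_j+O(n^{-4/5}).$$

Here $|W|\le C/h_1$, and $\mathbb EW=O(hh_1^2+h_1^4)$ by (6). Moreover,

$$\mathbb EW^2\le C\int q(u)^2|f(x+u)-f(y+u)|\,du+Ch^2\,\mathbb Eq(Y)^2\le C(h/h_1+1).$$

For the integral, we used that the difference of densities is $O(h)$ for $|u|\le r$, while $q(u)\le C$ for $|u|>r$.

Since

$$\omega\ge(h^4)^{1/8}(n^{-9/20})^{7/8}=h^{1/2}n^{-2/5+1/160},$$

we have $|\mathbb EW|+n^{-4/5}=o(\omega)$ uniformly in $h\le1$. Inequality (5) now gives

$$\mathbb P\{|\xi_y^2-\xi_x^2|>\omega\}\le2\exp\Big(-\frac{c\,n^{4/5}\omega^2}{h+h_1+\omega}\Big)\le2\exp(-cn^{1/80})\le\frac1n.$$

Outside this event, $\lambda^{-1}\le\zeta_y/\zeta_x\le\lambda$ with $\lambda=e^{2\omega}=1+O(\omega)$. As $k_0(s,z)/s$ is non-increasing in $s$,

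$$\lambda^{-2}k_0\Big(\frac{\lambda\zeta_x}h,z\Big)\le k_0\Big(\frac{\zeta_y}h,z\Big)\le\lambda^2k_0\Big(\frac{\zeta_x}{\lambda h},z\Big).$$

For $|z|>2h$ these inequalities hold trivially. Take expectations and integrate against $G\ge0$. The exceptional events cost $O(1/n)$. The law of $\zeta_x$ does not depend on $z$, so (10) shows that both outer integrals equal $f(x)+O(\omega)$. ∎

*Proof of (b):* The function $g$ satisfies

$$0\le g\le C,\qquad|s\,\partial_sg|\le C,\qquad g(s,y)\le Cs^{-4}\quad(y\notin I).\tag{11}$$

The second bound follows from $s\,\partial_sg=-\int\varphi'(t)\,s(t-y)K(s(t-y))\,dt$ and the boundedness of $uK(u)$. The third follows from $\varphi(y+u)\le Cu^4$ for $y\notin I$. For $h<1/n$, (8) and (11) give $R(h)\le Ch^4n^{8/5}=o(n^{-4/9})$ for every sample, so we need only consider $h\ge1/n$.

Call a cell $J$ *light* if $\mathbb P\{X\in J\}\le h_1/\log n$. Let $Z(h)$ be the sum of $g(a_i/h,X_i)$ over those $X_i\notin I$ that lie in light cells. On $\Omega$, every other cell contains at least $nh_1/(2\log n)$ observations, so $a_i^2\ge c/\log n$ there. For $h^2\le C_0\tau$, (11) then gives $R-Z/n\le C\tau^2\log^2n$ on $\Omega$. Since $0\le R-Z/n\le C$ always,

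$$\mathbb ER(h)-R(h)\le\frac{\mathbb EZ(h)-Z(h)}n+o(n^{-4/9}).\tag{12}$$

Now insert a point $y$ into a sample of size $n-1$, keeping $h_1$ and the factor $1/(nh_1)$ in (1) fixed. By (8), for each of the $n_J$ points already in a cell $J$, the value $\log a_i^2$ increases by at most

$$\frac{K(\operatorname{dist}(y,J)/h_1)}{K(\theta)\,n_J}.$$

By (11), the change in $Z$, including the term of $y$ itself, is at most

$$\ell_n(y)=C\sum_{J\text{ light}}K\big(\operatorname{dist}(y,J)/h_1\big)$$

in absolute value. These functions are uniformly bounded, because $\sum_{j\ge0}K(j\theta)<\infty$.

Let $y$ be a Lebesgue point of $f$ with $f(y)>0$. For each fixed $j$, the $j$th cell from $y$ has probability $(f(y)+o(1))\theta h_1$, so it is eventually not light. Hence $\ell_n(y)\to0$. By dominated convergence, $v_n:=\mathbb E\ell_n(X)^2\to0$.

Let $Z^{(j)}$ be computed without $X_j$, and put $\Delta_j=\mathbb E[Z-Z^{(j)}\mid X_1,\dots,X_j]$. Then $|\Delta_j|\le\ell_n(X_j)$. The Doob martingale differences of $Z$ are $\Delta_j-\mathbb E[\Delta_j\mid X_1,\dots,X_{j-1}]$. They are bounded by $C$ and have conditional variances at most $v_n$. Since $v_n\to0$, (5) gives

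$$\mathbb P\{\mathbb EZ(h)-Z(h)\ge\tfrac12\varepsilon n^{5/9}\}\le\exp(-4n^{1/9})$$

for large $n$ and every $h$.

Apply this at the points $h=e^{-j/n}$, $0\le j\le\lceil n\log n\rceil$. The total failure probability is at most $\exp(-3n^{1/9})$. By (11), $Z$ and $\mathbb EZ$ vary by at most $C$ between consecutive points. Inequality (12) completes the proof. ∎

## Appendix III. Proof of Theorem 3

*Proof:* Intersect $\Omega$ with the event of Theorem 2(b), taken with $\varepsilon/3$. The complement has probability at most

$$2\exp(-8n^{1/9})+\exp(-3n^{1/9})<2\exp(-2n^{1/9}).$$

On the intersection, Theorem 1 gives $h_*^2\le C_0\tau$ for every solution under consideration. Inequality (7), with the test function of Section III, then gives $R(h_*)\le C\tau^2$. By (9) and Theorem 2,

$$|b_n(h_*)|\le C\tau^2+Cn^{-9/20}+\tfrac23\varepsilon n^{-4/9}\le\varepsilon n^{-4/9}$$

for large $n$. ∎

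## Appendix IV. Proof of Corollary 1

*Proof:* For large $n$ a smallest solution exists almost surely, since $D$ is continuous, $D(0+)=1/(2n)$ and $D(\infty)=1/2$. Under (A) it is at most $h_0$ on $\Omega$, so the proof of Theorem 3 applies to the chosen $h_*$.

If $\psi(x)>0$, then $(1/f)''$ is strictly convex near $x$, and (A) holds. Take $\varepsilon=\psi(x)$.

Let $\psi(x)<0$ and $f\in C^2(\mathbb R)$. Let $\Lambda$ be the component of $\{f>0\}$ containing $x$, and suppose that $(1/f)''$ is concave on $\Lambda$. It is not constant, so it lies below an affine function with non-zero slope. Integrating twice shows that $1/f$ lies below a polynomial of degree exactly three on $\Lambda$. Then $\Lambda$ has no finite endpoint, since $1/f$ would tend to infinity there. Nor can $\Lambda$ be $\mathbb R$, since a cubic takes negative values. This contradiction proves (A).

The choice $\varepsilon=|\psi(x)|$ gives the bound with absolute values. The choice $\varepsilon=|\psi(x)|/2$ shows that $b_n(h_*)>\psi(x)n^{-4/9}$ with probability tending to $1$. ∎
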